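\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Frob}{\operatorname{Frob}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\code}{\operatorname{code}}

\title{Test sets, the Frobenius number and the factor two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The Frobenius number of coprime positive integers is the largest
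  integer outside the semigroup they generate. Jensen, Lauritzen and
  Roune compute it by finding a test set and then searching through
  the maximal lattice free bodies that this test set determines. We
  show that the second step is hard on its own when the number of
  generators is part of the input. Given the test set, it is NP-hard
  to approximate the Frobenius number within any constant factor below
  two. Without the test set the same task is $\Sigma_2^p$-hard.

  The factor is best possible in both results: at two, the
  corresponding promise problem is not NP-hard under many-one
  reductions unless the polynomial hierarchy collapses. For quadratic
  test sets of bounded height, which include those in our NP-hard
  instances, it is solvable in randomized polynomial time.
\end{abstract}

\section{Introduction}

Let $a=(a_0,\dots,a_d)$ be positive integers with greatest common
divisor one, and let $S=\NN a_0+\cdots+\NN a_d$. The natural numbers
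outside $S$ are its \emph{gaps}, and the largest integer outside $S$
is the \emph{Frobenius number} $g(a)$. For $a=(5,6,7,8)$ the gaps are
$$
\{1,2,3,4,9\}.
$$
Here the Frobenius number is about twice as large as any other gap. It
can never be much more isolated than this, since $x$ and $g(a)-x$
cannot both lie in $S$. We will see that this factor two marks a sharp
change in the complexity of estimating $g(a)$.

For fixed $d$ the Frobenius number is computable in polynomial time,
by the algorithms of Kannan \cite{Kannan} and of Barvinok and Woods
\cite{BW}. In this paper $d$ is part of the input. The exact problem
is then NP-hard by a theorem of Ram\'irez Alfons\'in \cite{Ramirez},
and its decision version is $\Sigma_2^p$-complete, see Matsubara
\cite{Matsubara} and Rothvoss \cite{Rothvoss}. The question of
approximation is left open in \cite[\S6]{Matsubara}.

The algorithms of Einstein, Lichtblau, Strzebonski and Wagon
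\cite{ELSW}, Roune \cite{Roune} and Jensen, Lauritzen and Roune
\cite{JLR} perform very well in practice. In the form given in
\cite{JLR}, one first computes a test set $T$, which amounts to a
reverse lexicographic Gr\"obner basis. One then backtracks through
$d$-tuples from $T$ to list the maximal lattice free bodies, and reads
off $g(a)$ from the largest of them. It is natural to hope that this
search can be replaced by a procedure polynomial in the size of $T$, at
least if an estimate of $g(a)$ is enough. The hardness results above
do not rule this out, as $T$ may be exponentially larger than $a$.

We show that no such procedure comes within a constant factor below
two unless $\mathrm{P}=\mathrm{NP}$. Let $\Frob_c$ be the problem of
distinguishing $g(a)\geq ct$ from $g(a)<t$. Our results, Theorems
\ref{Theorem:two}, \ref{Theorem:NP} and \ref{Theorem:Sigma}, are
summarized in the following table.

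\begin{center}
\small
\begin{tabular}{l|l|l}
given with $a$ and $t$ & $1\leq c<2$ & $c=2$\\ \hline
nothing & $\Sigma_2^p$-complete & in coAM\\
a test set & NP-complete & in $\mathrm{NP}\cap\mathrm{coAM}$\\
a quadratic test set of bounded height & NP-complete & in RP
\end{tabular}
\end{center}

\noindent
The terms in the last row are explained in Definition
\ref{Definition:test}. In the hardness statement the bound on the
height depends on $c$. Thus, below the factor two, knowing a test set
lowers the problem by exactly one level of the polynomial hierarchy.
The factor refers to $g(a)$ itself, and we make no claim about
approximating $g(a)+\sum a_\nu$.

The closest earlier work concerns covering radii. Guruswami,
Micciancio and Regev \cite{GMR} gave an Arthur--Merlin protocol with
factor two for lattices and codes, and our last column is an adaptation
of their idea. They proved $\Pi_2^p$-hardness for codes with some
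constant factor, and Haviv and Regev \cite{HR} proved it for lattices
in the maximum norm with every factor below $3/2$. Our main
contribution is the pair of reductions in \S\ref{sect:with} and
\S\ref{sect:without}, which reach all the way to two. A threshold of
the same shape was found by Mossel and Umans \cite{MU} for the VC
dimension. They too use list decodable codes in their reduction.

\section{Preliminaries}

We write $\NN=\{0,1,2,\dots\}$. Integers in an input are given in
binary. For the complexity classes we refer to \cite{AB}.

\subsection{The promise problem}

Fix a real number $c\geq1$. An instance of $\Frob_c$ consists of
$a=(a_0,\dots,a_d)$ as above and an integer $t\geq1$. The answer is
\emph{yes} if $g(a)\geq ct$ and \emph{no} if $g(a)<t$, and it is
promised that one of the two holds. Any algorithm returning a number
between $g(a)$ and $c\,g(a)$ solves $\Frob_c$. Hardness always refers
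to polynomial time many-one reductions whose output satisfies the
promise.

\subsection{Group programs and test sets}

For $u\in\ZZ^d$ put $\val(u)=a_1u_1+\cdots+a_du_d$, and let
$$
\cL=\{v\in\ZZ^d\mid \val(v)\equiv0\pmod{a_0}\}.
$$
Write $u\prec u'$ if $\val(u)<\val(u')$, or if the values agree and
$u$ is lexicographically greater than $u'$. The \emph{group program}
for an integer $x$ asks for the $\prec$-least $u\in\NN^d$ with
$\val(u)\equiv x\pmod{a_0}$. We call this vector \emph{optimal} and
denote its value by $r_x$. Then $x\in S$ if and only if $x\geq r_x$,
which gives the formula of Brauer and Shockley \cite{BS},
\begin{equation}\label{eq:BS}
g(a)=\max_x r_x-a_0.
\end{equation}
The entries of an optimal vector are less than $a_0$. In particular
$g(a)<a_0\sum a_\nu$.

\begin{Definition}\label{Definition:test}
A \emph{test set} for $a$ is a finite set $T\subset\cL$ such that
\begin{enumerate}[(a)]
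\item $v\prec0$ for all $v\in T$,
\item if $u\in\NN^d$ is not optimal, then $u+v\in\NN^d$ for some
$v\in T$.
\end{enumerate}
It is \emph{quadratic} if the negative entries of each $v\in T$ add up
to $-1$ or $-2$. Its \emph{height} is the least $W$ for which some
$w\in\{1,\dots,W\}^d$ satisfies $wv<0$ for all $v\in T$.
\end{Definition}

\begin{Example}
For $a=(4,5,6)$ the set $T=\{(-2,1),(0,-2)\}$ is a quadratic test set
of height one. The optimal vectors are those in $\{0,1\}^2$. Their
values are $0,5,6,11$, so $g(a)=7$.
\end{Example}

By $\Frob_c$ \emph{with a test set} we mean the problem whose input
also contains a list of vectors, promised to be a test set for $a$.

\begin{Proposition}\label{Proposition:member}
For every $c\geq1$, the problem $\Frob_c$ is in $\Sigma_2^p$, and
$\Frob_c$ with a test set is in {\rm NP}.
\end{Proposition}
\begin{proof}
We have $g(a)\geq t$ if and only if some integer $x$ with
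$t\leq x<a_0\sum a_\nu$ has no representation in $S$. This is a
$\Sigma_2^p$-condition. By \eqref{eq:BS} it is equivalent to the
existence of an optimal $u$ with $\val(u)\geq t+a_0$. Given $T$, we
verify that $u$ is optimal by checking that $u+v\notin\NN^d$ for all
$v\in T$.
\end{proof}

\subsection{Maximal lattice free bodies}\label{sect:mlfb}

Let the columns of the $(d+1)\times d$ matrix $A$ be a basis of
$\{v\in\ZZ^{d+1}\mid av=0\}$, and let $A_0,\dots,A_d$ be its rows. For
$b\in\ZZ^{d+1}$ with $ab>0$, the simplices
$K_b=\{z\in\RR^d\mid Az\leq b\}$ are homothetic, with linear size
proportional to $ab$. Such a simplex is a \emph{maximal lattice free
body} if it is maximal among the convex bodies with no integral point
in their interior. Scarf and Shallcross \cite{SS} showed that
\begin{equation}\label{eq:SS}
g(a)+\sum a_\nu=\max\{ab\mid K_b\text{ is a maximal lattice free body}\}.
\end{equation}

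The algorithm of \cite[\S4]{JLR} starts from a test set for the
programs
$$
\min\{(A_0+\epsilon A_1+\cdots+\epsilon^dA_d)z\mid
z\in\ZZ^d,\ A_1z\leq b_1,\dots,A_dz\leq b_d\},
$$
where $\epsilon>0$ is infinitesimal. In the slack variables
$u_\nu=b_\nu-A_\nu z$ we have $a_0A_0z=\val(u)-\val(b_1,\dots,b_d)$,
and the perturbation breaks ties as $\prec$ does. So the isomorphism
$z\mapsto-(A_1z,\dots,A_dz)$ from $\ZZ^d$ to $\cL$ identifies the test
sets of \cite{JLR} with those of Definition \ref{Definition:test}. The
matrix $A$, the isomorphism and its inverse are computable in
polynomial time.

\section{The factor two}

We first show that hardness has to stop at two. As in \cite{GMR}, the
point is that a random sample already reveals half of the maximum.

\begin{Lemma}\label{Lemma:sample}
Let $t\geq1$ and $2t\leq g(a)<2^N$. For some $e\in\{0,\dots,N\}$, more
than a quarter of the integers in $[t,t+2^e)$ are gaps.
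\end{Lemma}
\begin{proof}
The interval $[t,g(a)-t]$ contains $\ell$ integers, where
$1\leq\ell\leq2^N$. The map $x\mapsto g(a)-x$ permutes them and sends
elements of $S$ to gaps. Hence at least $\ell/2$ of them are gaps.
Choose $e$ with $\ell\leq2^e<2\ell$.
\end{proof}

\begin{Theorem}\label{Theorem:two}\leavevmode
\begin{enumerate}[(a)]
\item $\Frob_2$ is in {\rm coAM}, and with a test set it is in
$\mathrm{NP}\cap\mathrm{coAM}$. Neither version is {\rm NP}-hard unless
the polynomial hierarchy collapses.
\item $\Frob_2$ with a quadratic test set has a randomized algorithm
with one-sided error, whose running time is polynomial in the input
size and the height of the test set.
\end{enumerate}
\end{Theorem}
\begin{proof}
Let $N$ be the number of binary digits of $a_0\sum a_\nu$. For each
$e=0,\dots,N$ draw four independent uniform integers from $[t,t+2^e)$.
If $g(a)<t$, all of them lie in $S$. If $g(a)\geq2t$, then by Lemma
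\ref{Lemma:sample} one of them is a gap with probability at least
$1-(3/4)^4>2/3$.

For (a), Arthur draws the sample and Merlin answers with a
representation of each of its members. This is an Arthur--Merlin
protocol for the no-instances. Membership in NP is Proposition
\ref{Proposition:member}. If either version were NP-hard, we would get
$\mathrm{coNP}\subset\mathrm{AM}$, and this inclusion collapses the
polynomial hierarchy \cite{BHZ}.

For (b) it suffices to solve the group programs within the stated
time, since this decides membership in $S$. Let $W$ and $w$ be as in
Definition \ref{Definition:test}, and let $e_\nu$ be the $\nu$-th unit
vector. As $a_0e_\nu$ is not optimal, some $v\in T$ has its only
negative entry in position $\nu$, and this entry is $-1$ or $-2$. So
all optimal vectors lie in $\{0,1\}^d$.

Suppose that $u$ and $u'$ are optimal for $x$ and $x'$. Starting from
$u+u'$, add vectors from $T$ as long as this is possible within
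$\NN^d$. Each step lowers the product with $w$, so after at most $2dW$
steps we reach the optimal vector for $x+x'$. The same procedure takes
$e_\nu$ to the optimal vector for $a_\nu$. It does not require
knowledge of $w$. For arbitrary $x$, the Euclidean algorithm gives
$x\equiv\sum_{\nu\geq1} c_\nu a_\nu\pmod{a_0}$ with $0\leq c_\nu<a_0$.
By repeated doubling, $O(dN)$ of the additions just described produce
the optimal vector for $x$.
\end{proof}

We do not know whether $\Frob_2$ with an arbitrary test set is solvable
in randomized polynomial time. By the proof, it would be enough to
solve a single group program in time polynomial in the size of $a$ and
$T$.

\section{Diameters of cyclic groups}

Let $\gamma_1,\dots,\gamma_d$ be a list of elements generating a
nontrivial finite cyclic group $G$, with positive integer
\emph{weights} $w_1,\dots,w_d$. A \emph{decomposition} of $x\in G$ is a
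vector $u\in\NN^d$ with $\sum u_\nu\gamma_\nu=x$. We also view it as a
multiset of generators. Its weight is $wu$. The \emph{diameter}
$\Delta$ is the least number such that every element has a
decomposition of weight at most $\Delta$.

Formula \eqref{eq:BS} expresses the Frobenius number through such a
diameter, as used in the graph algorithms \cite{Nijenhuis,BHNW}. We
need to go in the opposite direction.

\begin{Lemma}\label{Lemma:transfer}
Identify $G$ with $\ZZ/a_0\ZZ$ and represent each $\gamma_\nu$ by an
integer in $[0,a_0)$. Let $Q$ be a positive integer and put
$$
a_\nu=\gamma_\nu+Qa_0w_\nu\qquad(\nu=1,\dots,d).
$$
Then $\gcd(a_0,\dots,a_d)=1$ and the following hold.
\begin{enumerate}[(a)]
\item $(Q-1)a_0\Delta\leq g(a)<(Q+1)a_0\Delta$.
\item Suppose that $Q>\Delta$ and that $u,u'$ decompose the same
element. If $u$ has least possible weight and $u'$ does not, then
$\val(u)<\val(u')$.
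\end{enumerate}
\end{Lemma}
\begin{proof}
The greatest common divisor is one because the $\gamma_\nu$ generate
$G$. A vector $u\in\NN^d$ decomposes the class of $\val(u)$, and
$$
Qa_0\,wu\leq\val(u)\leq(Q+1)a_0\,wu.
$$
By \eqref{eq:BS} we get $Qa_0\Delta\leq g(a)+a_0\leq(Q+1)a_0\Delta$.
Since $\Delta\geq1$, this implies (a). In (b) we have $wu\leq\Delta$
and $wu'\geq wu+1$, so
$$
\val(u)\leq a_0(Q\,wu+\Delta)<Qa_0(wu+1)\leq\val(u').\qedhere
$$
\end{proof}

Our groups will be products of polynomially many groups $\ZZ/p\ZZ$,
where the $p$ are the first primes above some polynomial bound. These
primes are polynomially bounded and can be found by trial division.
The Chinese remainder theorem gives the identification with
$\ZZ/a_0\ZZ$ in polynomial time.

\section{Hardness with a test set}\label{sect:with}

In this section we construct groups in which the lightest
decomposition of any element can be written down at once, while the
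diameter encodes a constraint satisfaction problem.

A \emph{constraint graph} is a bipartite graph with vertex classes
$I,J$ and edge set $E$, together with an alphabet $\Sigma$ and a
relation $R_e\subset\Sigma\times\Sigma$ for each edge. Labels
$\alpha\in\Sigma^I$ and $\beta\in\Sigma^J$ \emph{satisfy} the edge
$e=ij$ if $(\alpha_i,\beta_j)\in R_e$. For given $\alpha$, the best
choice of $\beta$ satisfies
$$
\sat(\alpha)=\sum_{j\in J}\ \max_{\beta_j\in\Sigma}\
\#\{e=ij\in E\mid(\alpha_i,\beta_j)\in R_e\}
$$
edges. Put $\opt=\max_\alpha\sat(\alpha)$. The next result is the
standard consequence of the PCP theorem \cite{AS,ALMSS} and parallel
repetition \cite{Raz}.

\begin{Theorem}[{see \cite[\S2]{Feige}}]\label{Theorem:LC}
For every $\epsilon>0$ there are constants $\sigma$ and $D$ such that
it is {\rm NP}-hard to distinguish $\opt=|E|$ from
$\opt\leq\epsilon|E|$, for constraint graphs with $|\Sigma|=\sigma$ and
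all degrees between $1$ and $D$.
\end{Theorem}

\subsection{The group and its generators}

Take such a constraint graph and a positive integer $K$. The group $G$
has one coordinate for every $i\in I$ and one for every pair
$(e,\beta)\in E\times\Sigma$. Each coordinate ranges over $\ZZ/p\ZZ$
for its own prime $p>\sigma$. For $x\in G$, let $\supp x$ be the set of
coordinates where $x$ is nonzero.

For $i\in I$ fix a map $\lambda_i$ from the nonzero values of the
coordinate $i$ onto $\Sigma$. If $x_i\neq0$, we regard $\lambda_i(x_i)$
as a label of $i$, and let
$$
B_i(x)=\{(e,\beta)\mid i\in e,\ (\lambda_i(x_i),\beta)\notin R_e\}
$$
be the set of pairs that this label rules out. There are two kinds of
generators.
\begin{enumerate}[(a)]
\item The generators \emph{at $i\in I$} are all $y\in G$ with
$y_i\neq0$ and $\supp y\subset\{i\}\cup B_i(y)$. Each has weight
$$
(K+\sigma+2)\deg i.
$$
\item The generators \emph{at $j\in J$} are all nonzero $y\in G$
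supported on the pairs $(e,\beta)$ with $j\in e$. The weight of $y$ is
$$
K\|y\|+|\supp y|+1,\qquad\text{where }
\|y\|=\max_{\beta\in\Sigma}\#\{e\mid y_{e,\beta}\neq0\}.
$$
\end{enumerate}
Every element with exactly one nonzero coordinate is on this list, so
the list generates $G$. The generators at a given vertex involve at
most $1+D\sigma$ coordinates. For fixed $\sigma$ and $D$ their number
is therefore polynomial in $|E|$.

\begin{Example}
Take one edge $e$, a one-letter alphabet and
$G=\ZZ/2\ZZ\times\ZZ/3\ZZ$. If $R_e\neq\emptyset$, the generators are
$(1,0)$, of weight $K+3$, and $(0,1),(0,2)$, of weight $K+2$. The
element $(1,1)$ needs one of each kind, and $\Delta=2K+5$. If
$R_e=\emptyset$, then $(1,1)$ and $(1,2)$ are generators too, and
$\Delta=K+3$. Satisfying the edge nearly doubles the diameter.
\end{Example}

\subsection{Lightest decompositions}

Two members of a multiset of generators are \emph{in conflict} if they
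are at the same vertex, or if one is a generator $y$ at some $i\in I$
and the other is a generator at a vertex of $J$ whose support meets
$B_i(y)$. In particular two copies of one generator are in conflict.

\begin{Lemma}\label{Lemma:normal}
Every $x\in G$ has exactly one decomposition $u(x)$ without conflicts.
It is the only decomposition of $x$ of least weight.
\end{Lemma}
\begin{proof}
For each $i\in I$ with $x_i\neq0$, take the restriction of $x$ to
$\{i\}\cup B_i(x)$. These sets of coordinates are disjoint, as every
edge has only one end in $I$. For each $j\in J$, take the restriction
of $x$ to the remaining pairs $(e,\beta)$ with $j\in e$, unless this
restriction is zero. The result is a decomposition $u(x)$ without
conflicts.

Conversely, consider any decomposition of $x$ without conflicts. It has
at most one generator at $i\in I$, and no other generator affects the
coordinate $i$. So a generator $y$ at $i$ is present exactly when
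$x_i\neq0$, and then $y_i=x_i$ and $B_i(y)=B_i(x)$. No other member
affects the coordinates in $B_i(x)$, so $y$ is the restriction above.
Each remaining pair $(e,\beta)$ can only be affected by the generator
at the end of $e$ in $J$. Hence the decomposition is $u(x)$.

It remains to show that two generators $y,y'$ in conflict can be
replaced by a strictly lighter decomposition of $y+y'$. Zero terms are
omitted in what follows.

If both are at $j\in J$, replace them by $y+y'$. This saves at least
$1$, since $\|\cdot\|$ and the size of the support are subadditive.

If $y$ is at $i\in I$ and $y'$ is at $j\in J$, subtract from $y'$ its
restriction to $B_i(y)$ and add this restriction to $y$. The new $y$ is
again a generator at $i$ and has the same weight. The support of $y'$
shrinks strictly, so its weight drops.

If both are at $i\in I$, split $y+y'$ into its restriction to $\{i\}$
and its restrictions to $\{e\}\times\Sigma$ for the edges $e$ at $i$.
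The first piece is a generator at $i$. Each of the others is a
generator at a vertex of $J$, of weight at most $K+\sigma+1$. This
saves at least $\deg i\geq1$.
\end{proof}

\begin{Lemma}\label{Lemma:diam}
The diameter satisfies
$$
K(|E|+\opt)\leq\Delta\leq K(|E|+\opt)+(2\sigma+3)|E|.
$$
\end{Lemma}
\begin{proof}
Given $\alpha\in\Sigma^I$, choose $x$ with all coordinates nonzero and
$\lambda_i(x_i)=\alpha_i$. The members of $u(x)$ at $I$ have total
weight at least $K|E|$. The members at $J$ are supported on exactly the
pairs $(e,\beta)$ with $e=ij$ and $(\alpha_i,\beta)\in R_e$, so their
norms add up to $\sat(\alpha)$. By Lemma \ref{Lemma:normal} this proves
the lower bound.

Now let $x$ be arbitrary. Put $\alpha_i=\lambda_i(x_i)$ when
$x_i\neq0$, and choose the other $\alpha_i$ at will. Let $E_0$ be the
set of edges $ij$ with $x_i=0$. The members of $u(x)$ at $I$ have total
weight $(K+\sigma+2)(|E|-|E_0|)$. If $(e,\beta)$ with $e=ij$ is in the
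support of a member at $J$, then $e\in E_0$ or
$(\alpha_i,\beta)\in R_e$. So the norms of these members add up to at
most $\sat(\alpha)+|E_0|$. There are at most $|E|$ of them, and their
supports have total size at most $\sigma|E|$. Adding up gives the upper
bound.
\end{proof}

\subsection{The test set}

Since lightest decompositions are characterized by a condition on
pairs, one test vector for each conflict is enough.

\begin{Theorem}\label{Theorem:NP}
For every $c$ with $1\leq c<2$, the problem $\Frob_c$ with a test set
is {\rm NP}-complete. It remains {\rm NP}-hard for quadratic test sets
whose height is at most a constant depending only on $c$.
\end{Theorem}
\begin{proof}
Membership is Proposition \ref{Proposition:member}. Choose an integer
$k\geq2$ with
$$
\frac{2k}{k+2}\cdot\frac{k-1}{k+1}\geq c.
$$
Apply the construction to the constraint graphs of Theorem
\ref{Theorem:LC}, with $\epsilon=1/k$ and $K=k(2\sigma+3)$. By Lemma
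\ref{Lemma:diam} we always have $\Delta<3K|E|$. Moreover
$\Delta\geq2K|E|$ if $\opt=|E|$, and $\Delta\leq(1+2/k)K|E|$ if
$\opt\leq|E|/k$. Define $a$ by Lemma \ref{Lemma:transfer} with
$Q=3K|E|$, and let $t$ be the integer
$$
t=(Q+1)a_0(1+2/k)K|E|.
$$
Since $Q\geq k$, part (a) of that lemma gives $g(a)\geq ct$ in the
first case and $g(a)<t$ in the second.

By Lemma \ref{Lemma:transfer}(b) and Lemma \ref{Lemma:normal}, the
vector $u(x)$ has strictly smaller value and strictly smaller weight
than any other decomposition of $x$. The optimal vectors are therefore
exactly the multisets without conflicts. Let $T$ consist of the vectors
$$
v_{\mu\nu}=u(\gamma_\mu+\gamma_\nu)-e_\mu-e_\nu,
$$
where $\gamma_\mu$ and $\gamma_\nu$ are in conflict, including the case
$\mu=\nu$. They lie in $\cL$ and satisfy $\val(v_{\mu\nu})<0$ and
$wv_{\mu\nu}<0$. A vector $u\in\NN^d$ which is not optimal contains
some conflicting pair $\gamma_\mu,\gamma_\nu$, and then
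$u+v_{\mu\nu}\in\NN^d$. So $T$ is a quadratic test set. Its height is
at most $\max w_\nu\leq D(K+\sigma+2)$. It has at most $d^2$ elements,
and each is computable in polynomial time from the description of
$u(x)$.
\end{proof}

Taking $c=1$ and using \S\ref{sect:mlfb}, we obtain a statement about
the backtracking step of \cite{JLR}.

\begin{Corollary}
Given $a$, the matrix $A$, a test set as in \S\ref{sect:mlfb} and an
integer $t$, it is {\rm NP}-complete to decide whether some maximal
lattice free body $K_b$ has $ab\geq t$.
\end{Corollary}
\begin{proof}
By \eqref{eq:SS} the question is whether $g(a)\geq t-\sum a_\nu$.
Apply Theorem \ref{Theorem:NP} and the certificate in the proof of
Proposition \ref{Proposition:member}.
\end{proof}

\section{Hardness without a test set}\label{sect:without}

When no small test set is required, the choice of a decomposition can
encode a second quantifier. Let $\varphi(m,m')$ be a Boolean formula in
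two groups of variables, with $m\in\{0,1\}^\ell$. Call $m$
\emph{blocking} if $\varphi(m,\cdot)$ is unsatisfiable. Deciding
whether a blocking $m$ exists is $\Sigma_2^p$-complete
\cite[Chapter~5]{AB}.

\subsection{Local checks}

We first make this question robust, using two known results. One is
list decoding of Reed--Solomon codes.

\begin{Theorem}[{\cite{Sudan,GS}}]\label{Theorem:GS}
Let $F$ be a finite field and $\ell\geq1$. Given $N\geq1$ distinct
points of $F^2$, one can list all polynomials of degree at most $\ell$
whose graphs contain at least $2\sqrt{\ell N}$ of the points, in time
polynomial in $\ell$ and $|F|$.
\end{Theorem}

The other is the existence of assignment testers, also called PCPs of
proximity, which were introduced in \cite{BGHSV,DR}.

\begin{Theorem}[{\cite[\S9]{Dinur}}]\label{Theorem:PCPP}
There are a constant $\theta\in(0,1)$, a finite alphabet and a
polynomial time algorithm with the following property. Given a Boolean
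circuit, the algorithm returns a nonempty list of constraints on the
input bits and on auxiliary variables over this alphabet. Each
constraint involves two variables, and
\begin{enumerate}[(a)]
\item every accepted input extends to an assignment satisfying all
constraints,
\item if $0<\delta\leq1$ and an input differs from every accepted input
in at least a fraction $\delta$ of its bits, then each of its
extensions violates at least a fraction $\theta\delta$ of the
constraints.
\end{enumerate}
\end{Theorem}

\begin{Lemma}\label{Lemma:checks}
For every integer $k\geq2$ there are a constant $q\geq2$ and a
polynomial time algorithm which, given $\varphi$, lists
\begin{itemize}
\item a finite field $F$,
\item variables with finite domains, among them a variable $y_i$ with
domain $F^k$ for each $i\in F$,
\item a nonempty family $C$ of \emph{checks}, each a predicate applied
to a sequence of $q-1$ variables,
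\end{itemize}
such that the following hold.
\begin{enumerate}[(a)]
\item If no $m$ is blocking, every choice of $(y_i)_{i\in F}$ extends
to an assignment passing all checks.
\item If some $m$ is blocking, there is a map $f\colon F\to F$ such
that, for every assignment, at most a fraction $1/k^2$ of the pairs
$(i,r)\in F\times C$ have both $f(i)$ among the entries of $y_i$ and
the check $r$ passed.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $F$ be the smallest field of characteristic two with
$|F|\geq16\ell k^5$, and put $f_m(X)=m_1X+\cdots+m_\ell X^\ell$. The
\emph{agreement} of $m$ with $Y=(y_i)_{i\in F}$ is the number of $i$
for which $f_m(i)$ is an entry of $y_i$. Call $Y$ \emph{good} if no
blocking $m$ has agreement at least $|F|/(2k^2)$ with $Y$.

The pairs $(i,\xi)$ with $\xi$ an entry of $y_i$ form a set of
$N\leq k|F|$ points, and $2\sqrt{\ell N}\leq|F|/(2k^2)$. By Theorem
\ref{Theorem:GS} all $m$ with agreement at least $|F|/(2k^2)$ can be
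listed in polynomial time. So goodness has a witness of polynomial
length which is verifiable in polynomial time, namely a satisfying $m'$
for each $m$ on the list. We pad the witnesses to a common length.

Encode $y_i$ by the values at $y_i$ of all $\mathbb{F}_2$-linear forms
on $F^k$. This takes $|F|^k$ bits, and the encodings of distinct
elements differ in half of their bits. Encode $Y$ by concatenating
these strings and repeating the result until it is at least as long as
a witness. Build a circuit of polynomial size which accepts exactly the
pairs consisting of the encoding of some $Y$ and a witness that $Y$ is
good. Apply Theorem \ref{Theorem:PCPP} to this circuit.

Our variables are the $y_i$, the bits of the witness and the auxiliary
variables. Each bit in the encoding of $Y$ is a function of a single
$y_i$, so each constraint becomes a predicate on two of our variables.
Choose a constant $\rho$ with $(1-\theta/(8k^2))^\rho\leq1/k^2$. Let
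$C$ contain one check for each $\rho$-tuple of constraints, namely
their conjunction, and put $q=2\rho+1$.

If no $m$ is blocking, every $Y$ is good, and (a) follows. For (b), let
$m$ be blocking, put $f=f_m$ and consider any assignment. If the
agreement of $m$ with $Y$ is at most $|F|/k^2$, we are done. Otherwise
$Y$ differs from every good $Y'$ in more than $|F|/(2k^2)$ places. The
input of the circuit then differs from every accepted input in at least
a fraction $1/(8k^2)$ of its bits. By the choice of $\rho$, at most a
fraction $1/k^2$ of the checks are passed.
\end{proof}

\subsection{Sites and messages}

Fix $k$ and the output of Lemma \ref{Lemma:checks}, and add a variable
$y_*$ with a one-element domain. A \emph{site} is a pair
$s=(i,r)\in F\times C$. We say that it lies \emph{over} $i$, and write
$n$ for the number of sites. The site has \emph{slots} $0,\dots,q$.
Slot $0$ holds $y_*$, slot $1$ holds $y_i$, and the other slots hold
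the variables of $r$. Variables held by no slot are discarded.

A \emph{view} at $s$ gives each slot a value from the domain of its
variable. It \emph{accepts} $\xi\in F$ if $\xi$ is an entry of the
value in slot $1$ and the values in slots $2,\dots,q$ pass the check
$r$. An assignment determines a view at every site.

The idea is that a group element names a symbol $\xi$ at each site. A
decomposition can send views to all sites at small cost, and it pays
$1$ instead of $2$ wherever the view accepts the symbol. However, the
element is arbitrary, and it may corrupt the views on their way. To
prevent this we let a decomposition choose among many channels. Put
$$
H=k^2q,\qquad h=H+q+1,
$$
and call the integers $1,\dots,k(H+1)$ \emph{tags}. A \emph{message} is
a multiset of triples $(\tau,\kappa,\beta)$, where $\tau$ is a tag,
$\kappa\in\{0,\dots,q\}$ and $\beta$ is in the union of the domains.
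Write $X^\tau$ for the part of the message $X$ with tag $\tau$. For a
view $V$, let $V_\tau$ be the message consisting of the $q+1$ triples
$(\tau,\kappa,V(\kappa))$.

Number the triples by $1,\dots,M$ and put $P=hM^h+1$. Define
$$
\code(X)=\sum_{\nu\in X}\ \sum_{e=0}^h\nu^eP^e,
$$
where the outer sum respects multiplicities. The code is additive. If
$|X|\leq h$, then $\code(X)<P^{h+1}$, and its digits in base $P$ are
the power sums of $X$ of degrees $0,\dots,h$. These determine $X$ by
Newton's identities. Hence messages of size at most $h$ have distinct
codes modulo any prime greater than $P^{h+1}$. This bound is
polynomial, as $h$ is constant.

Choose $2n$ distinct primes $p_s,p'_s$ greater than $P^{h+1}$ and
$|F|$, and put
$$
G_s=\ZZ/p_s\ZZ\times\ZZ/p'_s\ZZ,\qquad G=\prod_sG_s.
$$
Fix maps $\lambda_s\colon\ZZ/p_s\ZZ\to F$ taking the nonzero residues
onto $F$. The \emph{symbol} of $(z,\mu)\in G_s$ is $\lambda_s(z)$.

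\begin{Definition}
An element $(z,\mu)\in G_s$ is \emph{heavy} if there is a message $X$
with $|X|\leq H$ and $\mu\equiv\code(X)\pmod{p'_s}$, such that
$X^\tau\neq V_\tau$ for every tag $\tau$ and every view $V$ at $s$
accepting $\lambda_s(z)$.
\end{Definition}

The next lemma says that no element can corrupt many channels.

\begin{Lemma}\label{Lemma:tags}
Let $(z,\mu)\in G_s$, and let $V$ be a view at $s$ accepting
$\lambda_s(z)$. Then $(z,\mu+\code(V_\tau))$ is heavy for at most a
fraction $1/k$ of the tags $\tau$.
\end{Lemma}
\begin{proof}
Suppose it is heavy for the tag $\tau$, as witnessed by the message
$X$. Let $\tau'\neq\tau$ be another such tag, with message $X'$. The
multiset sums $X+V_{\tau'}$ and $X'+V_\tau$ have size at most $h$ and
the same code modulo $p'_s$, so they are equal. Their parts with tag
$\tau'$ give
$$
X^{\tau'}+V_{\tau'}=(X')^{\tau'}.
$$
Since $(X')^{\tau'}\neq V_{\tau'}$, the tag $\tau'$ occurs in $X$. This
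leaves at most $H$ choices for $\tau'$, and at most $H+1$ tags in all.
\end{proof}

\subsection{The generators and the diameter}

We use three kinds of generators. Their weights become integers after
multiplication by $kq$, which we postpone to the end.
\begin{enumerate}[(a)]
\item A \emph{site generator} is any element of some $G_s$. Its weight
is $2$ if it is heavy and $1$ otherwise.
\item A \emph{bundle} is given by $k$ distinct sites $s_1,\dots,s_k$
over the same $i$ and elements $x_\nu\in G_{s_\nu}$ with pairwise
distinct symbols. The generator is $x_1+\cdots+x_k$, and its weight is
$k$.
\item There is a \emph{variable generator} $[\tau,y,\beta]$ for each
tag $\tau$, variable $y$ and value $\beta$ of $y$. It \emph{sends} the
triple $(\tau,\kappa,\beta)$ to $s$ for every site $s$ and every slot
$\kappa$ of $s$ holding $y$. Its component in $G_s$ is
$(0,-\code(X))$, where $X$ is the message it sends to $s$. Its weight
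is the sum, over all triples it sends, of $1/k$ for $\kappa=0$ and
$1/(kq)$ for $\kappa>0$.
\end{enumerate}
Since $k$, $q$ and $H$ are constants, the heavy elements and all
generators can be listed in polynomial time.

\begin{Lemma}\label{Lemma:no}
If no $m$ is blocking, then $\Delta\leq(1+3/k)n$.
\end{Lemma}
\begin{proof}
Let $x\in G$ have components $(z_s,\mu_s)$. Among the sites over $i$,
repeatedly set aside $k$ sites at which $x$ has pairwise distinct
symbols, for as long as possible. Fewer than $k$ symbols occur at the
sites that remain. Choose $y_i\in F^k$ having all of them as entries.
By Lemma \ref{Lemma:checks}(a) these choices extend to an assignment
passing all checks. Let $V(s)$ be its view at $s$. At every remaining
site, $V(s)$ accepts $\lambda_s(z_s)$.

Fix a tag $\tau$, and use $[\tau,y,\beta]$ once for every variable $y$,
where $\beta$ is its assigned value. These generators send $V(s)_\tau$
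to $s$ and have total weight $2n/k$. After they are subtracted from
$x$, the component at $s$ is
$$
\bigl(z_s,\ \mu_s+\code(V(s)_\tau)\bigr).
$$
The symbols have not changed. So each group of $k$ sites that was set
aside is cleared by one bundle, at weight $1$ per site. Clear each
remaining site by one site generator. By Lemma \ref{Lemma:tags} and
averaging, there is a tag $\tau$ for which at most $n/k$ of these are
heavy. The total weight is then at most $2n/k+n+n/k$.
\end{proof}

\begin{Lemma}\label{Lemma:yes}
If some $m$ is blocking, then $\Delta\geq(2-6/k)n$.
\end{Lemma}
\begin{proof}
Take $f$ from Lemma \ref{Lemma:checks}(b). For each site $s$ over $i$
choose $z_s\neq0$ with $\lambda_s(z_s)=f(i)$, and let $x$ have
components $(z_s,0)$. Consider a decomposition of $x$. We may assume
that its weight is at most $2n$. All generators below are counted with
multiplicity.

Charge the weight of each site generator to its site, and charge $1$ to
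each of the $k$ sites of each bundle. Variable generators do not affect
the first coordinate of $G_s$, and $z_s\neq0$, so every site is charged
a positive integer. Call a site \emph{cheap} if its charge is $1$. It
suffices to show that at most $6n/k$ sites are cheap.

Suppose a cheap site over $i$ is charged by a bundle. Then the
component of that bundle at the site has symbol $f(i)$. The symbols of
a bundle are distinct, so it accounts for at most one cheap site. There
are at most $2n/k$ bundles in the decomposition.

Let $X_s$ be the total message sent to $s$ by the variable generators
in the decomposition. Every triple sent contributes at least $1/(kq)$
to the weight, so $\sum_s|X_s|\leq2nkq$. Hence at most $2n/k$ sites
have $|X_s|>H$.

Let $s$ over $i$ be any other cheap site. It is charged by a single
site generator. This generator must equal $(z_s,\code(X_s))$, and it is
not heavy. As $|X_s|\leq H$, we have
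\begin{equation}\label{eq:view}
X_s^\tau=V_\tau
\end{equation}
for some tag $\tau$ and some view $V$ accepting $f(i)$. Slot $0$ shows
that the decomposition contains the generator for $y_*$ with tag
$\tau$. That generator has weight $n/k$, so at most $2k$ different tags
occur in \eqref{eq:view} as $s$ varies.

For each of these tags $\tau$ define an assignment as follows. If the
decomposition contains exactly one generator of the form
$[\tau,y,\beta]$, give $y$ the value $\beta$. Otherwise give $y$ any
value. When \eqref{eq:view} holds, each slot of $s$ receives exactly
one triple with tag $\tau$, so $V$ is the view of this assignment at
$s$. By Lemma \ref{Lemma:checks}(b) the tag $\tau$ therefore accounts
for at most $n/k^2$ sites. All tags together account for at most
$2n/k$, and the three counts add up to $6n/k$.
\end{proof}

\begin{Theorem}\label{Theorem:Sigma}
For every $c$ with $1\leq c<2$, the problem $\Frob_c$ is
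$\Sigma_2^p$-complete.
\end{Theorem}
\begin{proof}
Membership is Proposition \ref{Proposition:member}. Choose an integer
$k\geq4$ with
$$
\frac{2k-6}{k+3}\cdot\frac{k-1}{k+1}\geq c.
$$
Given $\varphi$, construct $G$ and its generators, and multiply all
weights by $kq$. Define $a$ by Lemma \ref{Lemma:transfer} with $Q=k$,
and put
$$
t=(k+1)a_0(k+3)qn.
$$
If no $m$ is blocking, Lemma \ref{Lemma:no} gives $g(a)<t$. If some $m$
is blocking, Lemma \ref{Lemma:yes} gives
$g(a)\geq(k-1)a_0(2k-6)qn\geq ct$.
\end{proof}

\end{document}
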